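\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}

\title{A short analysis of Fujii's algorithm for the submodular\\secretary problem with a cardinality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the submodular secretary problem with a cardinality constraint, at most $k$ of $n$ randomly ordered candidates are hired online, and the hired set is valued by a non-negative submodular function.
Fujii showed that running a classical secretary algorithm in each of $k$ segments is $(\rme-1)^2/(\rme^2(1+\rme))$-competitive.
We give a short, self-contained proof of this theorem.
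In place of the sampling lemma for non-monotone functions, it charges the damage done by hired candidates to rejected ones.
A few more lines raise the guarantee of the same algorithm from $0.107$ to $(\rme-1)^2/\rme^3>0.146$.
\end{abstract}

\section{Introduction}
The classical secretary problem asks for the best of $n$ candidates who are interviewed in random order, each of whom must be hired or dismissed on the spot.
Watching a $1/\rme$ fraction of them and then taking the first one who beats all predecessors succeeds with probability about $1/\rme$~\cite{Dynkin63}.
In the multiple-choice version of Kleinberg~\cite{Kleinberg05}, up to $k$ candidates are hired and their values are added.

Bateni et al.~\cite{BHZ13} and Gupta et al.~\cite{GRST10} replaced this sum by a \textit{submodular} function $f\colon 2^V\to\mathbb{R}_{\ge0}$ on the set $V$ of candidates.
This means that $f(A\cup\{v\})-f(A)\ge f(B\cup\{v\})-f(B)$ whenever $A\subseteq B$ and $v\notin B$.
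Such functions model diminishing returns, for example in online auctions.
They need not be monotone, so one more hire may lower the value of the team.
An algorithm that hires a set $S$ of at most $k$ candidates is \textit{$\alpha$-competitive} if, on every instance,
\[
	\bbE[f(S)]\ge\alpha\max_{O\subseteq V,\ |O|\le k}f(O).
\]

\subsection{Related work}
The first constant ratios were $1/1417$ by Gupta et al.~\cite{GRST10} and $1/(8\rme^2)$ by Bateni et al.~\cite{BHZ13}.
For monotone functions, Bateni et al.\ cut the input into $k$ segments and solved a classical secretary problem in each.
Feldman et al.~\cite{FNS11} obtained $(\rme-1)/(\rme^2+\rme)\approx0.170$ for a continuous-time version of this method.

Fujii~\cite{Fujii19} adapted the method to non-monotone functions and proved the ratio $(\rme-1)^2/(\rme^2(1+\rme))\approx0.107$.
That proof, the simplest earlier one we know, imports two sampling lemmas.
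The first, by Feige et al.~\cite{FMV11}, concerns random sets with equal inclusion probabilities and amounts to a telescoping sum.
The second, by Buchbinder et al.~\cite{BFNS14}, is the one that deals with non-monotonicity.
It states that $\bbE[g(R)]\ge(1-q)g(\emptyset)$ if $g$ is non-negative and submodular and $R$ contains each element with probability at most $q$.
Its proof sorts the ground set by inclusion probability and sums by parts.

Better ratios are now known for other algorithms.
Abdi et al.~\cite{ABHKM26} obtain $1/\rme-O(\log^2(k+1)/k)$ with a pricing algorithm.
They also obtain $0.32337$ for every $k$ with a mixture of several policies, whose analysis is computer-assisted.

\subsection{Our result}
We reprove Fujii's theorem, for the same algorithm and all $n$ and $k$, without appealing to any earlier result (Theorem~\ref{thm:main}).
The main change is in the treatment of non-monotonicity.
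Each element is assigned a \textit{damage}, which is determined before its segment starts.
The total damage of the rejected elements is bounded, because adding all of them cannot make $f$ negative.
The selected elements carry at most a $1/\rme$ share of the expected damage, so their damage is bounded too.
This makes the lemma of Buchbinder et al.\ unnecessary.
What remains is two one-line integrals and four inequalities that hold in every run, each obtained by adding elements one at a time.

The same inequalities show that the algorithm is in fact $(\rme-1)^2/\rme^3$-competitive (Theorem~\ref{thm:better}).
This is below the ratio of~\cite{ABHKM26}, but it appears to be new for this algorithm.

From~\cite{Fujii19} we keep the conditioning used in Lemma~\ref{lem:classical} and the comparison with one optimal element per segment.
The telescoping in \eqref{eq:U} is that of Feige et al.~\cite{FMV11}.
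Bounding a sum of negative marginal gains by non-negativity is familiar from randomized greedy algorithms~\cite{BFNS14}.
Comparing the expected weights of accepted and rejected elements is familiar from simulated greedy algorithms~\cite{MTW16,FZ18}.

\section{Preliminaries}
We write $f(v|A)=f(A\cup\{v\})-f(A)$, which is $0$ if $v\in A$.
For $a\colon V\to\mathbb{R}$, we write $a(A)=\sum_{v\in A}a(v)$.
An algorithm knows $n$ and $k$, and may evaluate $f$ on sets of elements that have arrived.

We work in the continuous-time model~\cite{FNS11}, where the elements have independent arrival times uniform on $[0,1]$.
An algorithm creates these times from a random order by drawing $n$ independent uniform numbers and giving the $i$th smallest to the $i$th arrival.

Ties between equal weights are broken by a fixed total order on $V$.
If none is given, the algorithm draws independent random priorities, on which we condition.\footnote{Consistent tie-breaking is implicit in~\cite{Fujii19}, and it is needed. If $k=1$ and $f$ is linear with a single non-zero weight, a rule that accepts every tie with its threshold has ratio at most $1/n$.}

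\section{The modified classical secretary algorithm}
Algorithm~\ref{alg:classical} is the subroutine of~\cite{Fujii19}.
Its coin flip keeps every selection probability at most $1/\rme$, even when there are few elements.
Another rule with this property appears in~\cite{FZ18}.

\begin{algorithm}[ht]
	\caption{The modified classical secretary algorithm~\cite{Fujii19}}\label{alg:classical}
	\begin{algorithmic}[1]
	\REQUIRE Ranked elements with independent arrival times uniform on $[0,1]$.
	\IF{some element arrives before time $1/\rme$}
		\STATE Select the first element, if any, that beats all those arriving before time $1/\rme$.
	\ELSE
		\STATE When the first element arrives, at time $t$, select it with probability $1/(\rme t)$. Stop in either case.
	\ENDIF
	\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:classical}
	Algorithm~\ref{alg:classical} selects the $j$th best element with probability
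	\[
		p_j=\int_{1/\rme}^1\frac{(1-t)^{j-1}}{\rme t}\,\rmd t .
	\]
	In particular, $p_j\le p_1=1/\rme$.
\end{lemma}

\begin{proof}
	Let this element arrive at time $t\ge1/\rme$, and let $B$ be the set of earlier elements.
	To be selected it must beat all of $B$, which has probability $(1-t)^{j-1}$.
	Given any such $B$, it is selected with probability $1/(\rme t)$.
	For $B=\emptyset$ this is the coin flip.
	Otherwise it is selected exactly when the best element of $B$, whose time is uniform on $[0,t]$, arrives before time $1/\rme$.
\end{proof}

\section{Algorithm and analysis}
Fujii's method is Algorithm~\ref{alg:main}.
Each element falls into a uniformly random segment, independently of the others.
Given the segments, the rescaled times are independent and uniform on $[0,1]$.
(In~\cite{Fujii19} they are redrawn within each segment, which gives the same distribution.)

\begin{algorithm}[ht]
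	\caption{Fujii's algorithm~\cite{Fujii19}}\label{alg:main}
	\begin{algorithmic}[1]
	\STATE Cut $[0,1]$ into $k$ equal windows. The segment $V_l$ consists of the elements arriving in the $l$th window.
	\STATE $S_0\gets\emptyset$.
	\FOR{$l=1,\dots,k$}
		\STATE Rescale the $l$th window to $[0,1]$ and run Algorithm~\ref{alg:classical} on $V_l$, ranked by $f(\cdot|S_{l-1})$.
		\STATE If it selects an element $s$ with $f(s|S_{l-1})\ge0$, set $S_l\gets S_{l-1}\cup\{s\}$. Otherwise set $S_l\gets S_{l-1}$.
	\ENDFOR
	\STATE \textbf{return} $S=S_k$.
	\end{algorithmic}
\end{algorithm}

\begin{theorem}[Fujii~\cite{Fujii19}]\label{thm:main}
	For every $k\ge1$ and every non-negative submodular $f$, Algorithm~\ref{alg:main} is $(\rme-1)^2/(\rme^2(1+\rme))$-competitive.
\end{theorem}

\begin{proof}
	Let $O=\{o_1,\dots,o_m\}$ be optimal, where $m\le k$.
	Since $f(S)\ge f(\emptyset)$, we may assume $m\ge1$.
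	Give the elements of $O$ fresh independent labels uniform on $[0,1]$, and let $U$ consist of the lowest-labeled element of each non-empty $O\cap V_l$.
	An element with label $x$ is displaced by each of the others independently with probability $x/k$.
	So every $o_i$ lies in $U$ with probability $p=\int_0^1(1-x/k)^{m-1}\,\rmd x\ge1-(1-1/k)^k\ge1-1/\rme$.
	Adding the elements of $U$ in order of index and using submodularity,
	\begin{equation}\label{eq:U}
		\bbE[f(U)]\ge f(\emptyset)+\bbE\Big[\sum_{o_i\in U}f(o_i|\{o_1,\dots,o_{i-1}\})\Big]
		=(1-p)f(\emptyset)+pf(O)\ge(1-1/\rme)f(O).
	\end{equation}

	Define the \textit{gain} and the \textit{damage} of $v\in V_l$ by
	\[
		w(v)=\max\{f(v|S_{l-1}),\,0\},\qquad d(v)=\max\{-f(v|S_{l-1}\cup U),\,0\}.
	\]
	Let $N=\{v\in V\setminus S: d(v)>0\}$, which is disjoint from $U$.
	In every run,
	\begin{align}
		f(S\cup U)&\ge f(U)-d(S),\label{eq:a}\\
		f(S\cup U)&\le f(S)+w(U\setminus S),\label{eq:b}\\
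		0\le f(S\cup U\cup N)&\le f(S\cup U)-d(V\setminus S).\label{eq:c}
	\end{align}
	For \eqref{eq:a}, add $S$ to $U$ in order of arrival; the increment at $v\in V_l$ is $f(v|S_{l-1}\cup U)\ge-d(v)$.
	For \eqref{eq:b}, add $U\setminus S$ to $S$, and for \eqref{eq:c}, add $N$ to $S\cup U$.
	Since $S_{l-1}\subseteq S$, submodularity bounds the increment at $v\in V_l$ from above by $w(v)$ and by $-d(v)$, respectively.

	Now fix the segments, the labels, and the times and coin flips in the first $l-1$ segments.
	This determines $w$, $d$ and the ranking on $V_l$, while the rescaled times in $V_l$ remain independent and uniform.
	By Lemma~\ref{lem:classical}, each element of $V_l$ enters $S$ with probability at most $1/\rme$, with equality for the best one unless $w$ vanishes on $V_l$.
	So $d(S\cap V_l)$ has conditional mean at most $d(V_l)/\rme$.
	Since $|U\cap V_l|\le1$, the conditional mean of $w(S\cap V_l)$ is at least $w(U\cap V_l)/\rme$.
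	Summing over $l$ and using $w(S)=f(S)-f(\emptyset)\le f(S)$,
	\begin{equation}\label{eq:mean}
		\bbE[d(S)]\le\bbE[d(V)]/\rme,\qquad \bbE[w(U)]\le\rme\,\bbE[f(S)].
	\end{equation}

	Put $Z=f(S\cup U)+d(S)$.
	Then \eqref{eq:a} says $Z\ge f(U)$, and \eqref{eq:c} says $Z\ge d(V)$.
	By \eqref{eq:b} and \eqref{eq:mean},
	\begin{equation}\label{eq:Z}
		\bbE[Z]\le\bbE[f(S)+w(U\setminus S)+d(S)]\le(1+\rme)\,\bbE[f(S)]+\bbE[Z]/\rme .
	\end{equation}
	With \eqref{eq:U}, this gives $(1+\rme)\,\bbE[f(S)]\ge(1-1/\rme)\,\bbE[Z]\ge(1-1/\rme)^2f(O)$.
\end{proof}

This completes the proof of Fujii's theorem.
The proof paid for all of $U$, although \eqref{eq:b} involves only $U\setminus S$.
Removing this waste gives a better constant.

\begin{theorem}\label{thm:better}
	For every $k\ge1$ and every non-negative submodular $f$, Algorithm~\ref{alg:main} is $(\rme-1)^2/\rme^3$-competitive.
\end{theorem}

\begin{proof}
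	Under the probability measure $\rmd t/t$ on $[1/\rme,1]$, the mean of $1-t$ is $1/\rme$.
	Hence $p_j\ge\rme^{-j}$ by Jensen's inequality.
	Condition as in the proof of \eqref{eq:mean}, and suppose that $U\cap V_l=\{u\}$, where $w(u)>0$ and $u$ is the $j$th best element of $V_l$.
	Each of the $j$ best elements has gain at least $w(u)$ and enters $S$ when selected, so
	\[
		(\rme-1)\,\bbE[w(S\cap V_l)]\ge(\rme-1)\sum_{i=1}^j\rme^{-i}\,w(u)=(1-\rme^{-j})\,w(u)\ge\Pr(u\notin S)\,w(u).
	\]
	Segments without such a $u$ contribute nothing to $w(U\setminus S)$.
	Summing over $l$ gives $\bbE[w(U\setminus S)]\le(\rme-1)\,\bbE[f(S)]$, which replaces $1+\rme$ by $\rme$ in \eqref{eq:Z}.
\end{proof}

\begin{thebibliography}{11}

\bibitem{ABHKM26}
H.~Abdi, K.~Banihashem, M.~T. Hajiaghayi, S.~Kintali, and D.~Mittal.
Optimal submodular secretary and beyond.
arXiv:2611.17292, 2026.

\bibitem{BHZ13}
M.~Bateni, M.~T. Hajiaghayi, and M.~Zadimoghaddam.
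Submodular secretary problem and extensions.
\emph{ACM Trans. Algorithms}, 9(4):32:1--32:23, 2013.

\bibitem{BFNS14}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
Submodular maximization with cardinality constraints.
In \emph{SODA}, pages 1433--1452, 2014.

\bibitem{Dynkin63}
E.~B. Dynkin.
The optimum choice of the instant for stopping a Markov process.
\emph{Soviet Math. Dokl.}, 4:627--629, 1963.

\bibitem{FMV11}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak.
Maximizing non-monotone submodular functions.
\emph{SIAM J. Comput.}, 40(4):1133--1153, 2011.

\bibitem{FNS11}
M.~Feldman, J.~Naor, and R.~Schwartz.
Improved competitive ratios for submodular secretary problems.
In \emph{APPROX}, pages 218--229, 2011.

\bibitem{FZ18}
M.~Feldman and R.~Zenklusen.
The submodular secretary problem goes linear.
\emph{SIAM J. Comput.}, 47(2):330--366, 2018.

\bibitem{Fujii19}
K.~Fujii.
An improved algorithm for the submodular secretary problem with a cardinality constraint.
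arXiv:1905.04941, 2019.

\bibitem{GRST10}
A.~Gupta, A.~Roth, G.~Schoenebeck, and K.~Talwar.
Constrained non-monotone submodular maximization: Offline and secretary algorithms.
In \emph{WINE}, pages 246--257, 2010.

\bibitem{Kleinberg05}
R.~D. Kleinberg.
A multiple-choice secretary algorithm with applications to online auctions.
In \emph{SODA}, pages 630--631, 2005.

\bibitem{MTW16}
T.~Ma, B.~Tang, and Y.~Wang.
The simulated greedy algorithm for several submodular matroid secretary problems.
\emph{Theory Comput. Syst.}, 58(4):681--706, 2016.

\end{thebibliography}

\end{document}
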